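# Learning Kernelized Contextual Bandits in Polynomial Time Requires Communicating the Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed algorithms for kernelized contextual bandits let $N$ clients learn together by sending each of them a dictionary of raw contexts. Information theory does not require this: clients who know a kernel of rank $r$ can agree on $r$ features without any communication. In this paper, we prove that polynomial-time clients cannot, under the decisional Diffie–Hellman assumption. For long contexts of $d$ scalars, there is a sharp threshold at $Nrd$ scalars, the exact cost of broadcasting one dictionary. With any constant fraction less, every polynomial-time protocol has regret $\Omega(\sqrt{NrT})$, as if the clients learned alone. Slightly more communication gives regret $\tilde O(\sqrt{rT})$ on the same instances, and with unlimited computation $O(Nr\log T)$ scalars suffice. The lower bound allows arbitrary interaction. The same construction shows that differential privacy can remove the entire benefit of collaboration, again for purely computational reasons.

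## 1 INTRODUCTION

In distributed bandit learning, $N$ clients face a common reward function over $T$ rounds in total. Pooling their observations reduces regret by a factor of about $\sqrt N$, and the basic question is how much they must communicate to earn this factor. For linear rewards, clients can add up sufficient statistics because they share a coordinate system (Wang et al., 2020; He et al., 2022). A kernel supplies no coordinates. It only compares two contexts that are held in the same place.

Li et al. (2022; 2023) create coordinates by distributing a Nyström dictionary of raw contexts, and the latter work does so asynchronously. Their communication cost therefore grows with the length $d$ of a context, and some users' data reach every client. Li et al. (2023) close with two questions. How much communication is necessary for optimal regret? Can the shared embedding be constructed privately?

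Both questions depend on whether the dictionary can be avoided, and information-theoretic arguments cannot show that it is needed for a known low-rank kernel. Every client could search the whole context space and find the same basis. Accordingly, the known lower bounds for such kernels depend on the rank and not on $d$.

In this paper, we show that the obstacle is computational and determine its cost. For each $r$, we construct kernels of rank $r$ that are easy to evaluate and positive semidefinite on the whole context space. On these kernels, a polynomial-time protocol needs $(1-o(1))Nrd$ scalars to improve on independent learning by more than a constant factor (Theorem 4.4). Thus no hashing, sketching, random feature map or interactive scheme that works for all kernels can save even one percent of the dictionary. Conversely, $Nrd$ scalars reduce every kernel bandit of rank $r$ to a linear bandit (Proposition 4.6).

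We also prove that polynomial-time $(\epsilon,\delta)$-private protocols gain only a constant factor from collaboration, on kernels with long contexts, unless $\delta=\Omega(r/T)$ (Theorem 4.7). At that value of $\delta$, the definition of privacy already permits publishing $\Omega(r)$ random contexts.

## 2 RELATED WORKS

He et al. (2022) show that $\Omega(N)$ communications are needed to improve on independent learning. Amani et al. (2023) prove a lower bound of $\Omega(Nr)$ bits for linear contextual bandits of dimension $r$. To our knowledge this is the best bound that applies to kernels of rank $r$, and our instances use a similar division into $r$ two-armed problems. We multiply their bound by the bit length of a context. Dictionaries can be avoided when extra structure is available, such as random features (Rahimi & Recht, 2007) or a fixed domain that all clients can sample (Pavlovic et al., 2025).

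Chaudhuri et al. (2011) observed that kernel predictors expose training points, and avoided this with random features. Zhou & Chowdhury (2024) give private federated linear bandit algorithms. Bun & Zhandry (2016) and Bun et al. (2024) prove that releasing a private classifier can be computationally hard. Such results do not settle our setting, where no classifier is released and each client may predict with its own raw data.

Gaps between efficient and unrestricted communication complexity go back to Harsha et al. (2007). Our construction uses the lossy functions of Peikert & Waters (2008), arranged so that many functions lose the same information, as in Chakraborty et al. (2020). Garg et al. (2020) also combine lossy functions with two-source extractors.

The information-theoretic steps adapt four known tools:

- the inner product bound of Chor & Goldreich (1988), first used for two-party privacy by McGregor et al. (2010);
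- the max-information argument of Rogers et al. (2016);
- the link between discrepancy and information of Braverman & Weinstein (2012);
- the direct-sum conditioning of Barak et al. (2010).

We prove the versions that we need.

## 3 PRELIMINARIES

### 3.1 PROBLEM FORMULATION

We use the star-shaped network of Li et al. (2023). In round $t\in[T]$, client $i_t$ is offered a finite arm set $\mathcal A_t$, pulls an arm $\mathbf a_t$, and observes $f(\mathbf a_t)$ plus 1-sub-Gaussian noise. The clients and arm sets are chosen obliviously. Logarithms are in base 2 unless written $\ln$.

**Kernelized Reward Function** A *scalar* is an element of $\mathbb Z_p$, for a prime $2^\kappa<p<2^{\kappa+1}$. An arm, or context, is a vector in $\mathbb Z_p^d$. All parties receive a Boolean circuit that computes a positive semidefinite kernel $k$ on $\mathbb Z_p^d$, with $k(\mathbf x,\mathbf x)\le1$. The function $f$ has norm at most 1 in the RKHS, whose dimension we call the rank. A kernel of rank $r$ has maximum information gain $\gamma_T=O(r\log T)$.

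**Regret and Communication Cost** The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{\mathbf x\in\mathcal A_t}f(\mathbf x)-f(\mathbf a_t)\Big),$$
and $C_T$ is the total number of scalars sent. We allow any client to communicate before or after any pull, so our lower bounds cover both synchronous and asynchronous protocols.

Formally, time is divided into $L$ slots, in which the server and the clients speak alternately. Silence is free. The transcript $\Pi_i$ lists the scalars on the link of client $i$, together with their slots. Parties have independent private coins and may also use public coins.

**Differential Privacy** The record of a round consists of its arm set and the rewards of its arms. A protocol is *$(\epsilon,\delta)$-private* if
$$\mathbb P(\Pi_i\in E)\le e^\epsilon\,\mathbb P(\Pi_i'\in E)+\delta$$
for every client $i$, event $E$, input circuit, and pair of record sequences that differ in one round. Public coins count as part of the transcript here. This condition is necessary for the server's view to be private. It is required on all inputs, including those that violate the modeling assumptions.

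### 3.2 COMPUTATIONAL ASSUMPTION

The parameters $N,T,r,d$ are bounded by polynomials in $\kappa$, and asymptotic statements refer to $\kappa\to\infty$. A protocol is *efficient* if it runs in polynomial time on every input. In particular, $L$ is then polynomial in $\kappa$. We write $\mathrm{negl}$ for a quantity of size $\kappa^{-\omega(1)}$. Two distributions are *indistinguishable* if polynomial-size circuits have negligible advantage in telling them apart.

Fix a sequence of efficiently computable groups of order $p$ with generator $g$. Write $[a]=g^a$, applied entrywise to matrices. Given $[\mathbf A]$ and vectors $\mathbf x,\mathbf x'$, one can efficiently compute $[\mathbf A\mathbf x]$ and $[\mathbf x^\top\mathbf A\mathbf x']$.

**Assumption 3.1** (Decisional Diffie–Hellman). *For independent uniform $a,b,c\in\mathbb Z_p$, the triples $([a],[b],[ab])$ and $([a],[b],[c])$ are indistinguishable.*

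## 4 METHODOLOGY

In this section, we turn a kernel matrix into a circuit from which an entry can be read only by bringing its two contexts together. We then analyze what a protocol can learn from this circuit.

### 4.1 CONSTRUCTION

---

**Algorithm 1** Lock

1. **Input:** a symmetric matrix $\mathbf K\in\{-1,0,1\}^{n\times n}$ with unit diagonal.
2. Draw independent uniform contexts $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Z_p^d$.
3. Draw independent uniform invertible $d\times d$ matrices $\mathbf F$ and $\mathbf A_{ss'}$ for $s<s'$. Set $\mathbf A_{s's}=\mathbf A_{ss'}^\top$.
4. Set $c_{ss'}=\mathbf x_s^\top\mathbf A_{ss'}\mathbf x_{s'}+K_{ss'}$ for $s\ne s'$.
5. Build a circuit containing all of $[\mathbf F]$, $[\mathbf F\mathbf x_s]$, $[\mathbf A_{ss'}]$ and $[c_{ss'}]$. On input $(\mathbf x,\mathbf x')$, it acts as follows.
   - Find the first $s$ with $[\mathbf F\mathbf x]=[\mathbf F\mathbf x_s]$ and the first $s'$ with $[\mathbf F\mathbf x']=[\mathbf F\mathbf x_{s'}]$.
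   - Return 0 if either does not exist, and return 1 if $s=s'$.
   - Otherwise return the $z\in\{-1,0,1\}$ with $[\mathbf x^\top\mathbf A_{ss'}\mathbf x'+z]=[c_{ss'}]$, or 0 if there is none.
6. **Output:** the circuit and the contexts.

---

The contexts are distinct and nonzero except with probability at most $n^2p^{-d}$. This event has a negligible effect on all quantities below, and we ignore it. Since $\mathbf F$ is invertible, the circuit returns $K_{ss'}$ on $(\mathbf x_s,\mathbf x_{s'})$ and zero on all other pairs. If $\mathbf K$ is positive semidefinite of rank $r$, the circuit is therefore a kernel of rank $r$ on all of $\mathbb Z_p^d$.

**Hard Instances** Let $T=Nrm$, with $N\ge2$ and $m\ge r$, and set $\Delta=1/(4\sqrt m)$. Each *cell* $(i,b)\in[N]\times[r]$ has an independent uniform sign $\sigma_{i,b}$ and $m$ rounds in which client $i$ is active. We call $b$ the *block* of the cell.

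Every context of the cell has feature vector $\sigma_{i,b}\mathbf e_b\in\mathbb R^r$. The kernel and the contexts are obtained by applying Lock to the Gram matrix of these features.

In each round of the cell, the arms are $\mathbf 0$ and a context of the cell. The arm $\mathbf 0$ pays zero, and the other arm pays an independent sign $y_t$ with mean $\Delta\sigma_{i,b}$. Thus $\|f\|=\Delta\sqrt r\le1$.

In the *repeated* instance, each cell has one context. In the *fresh* instance, it has a new context in each round. In the *phased order*, the blocks are played one after another, each as $m$ sweeps through the clients.

The clients can pool their rewards once they know the kernel values $\sigma_{i,b}\sigma_{j,b}$. Although the circuit determines these values, we show next that efficient clients cannot obtain them cheaply.

### 4.2 ANALYSIS OF THE LOCKED KERNEL

Let $\mathcal P$ be a set of index pairs. In the *$\mathcal P$-lossy mode* of Lock, we draw independent uniform $\mathbf u,\mathbf v,\mathbf w\in\mathbb Z_p^d$ and $\lambda_{ss'}\in\mathbb Z_p$, and set
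$$\mathbf F=\mathbf w\mathbf u^\top,\qquad \mathbf A_{ss'}=\lambda_{ss'}\mathbf v\mathbf u^\top\quad\text{for } s<s',\ \{s,s'\}\notin\mathcal P .$$
Everything else is unchanged. Apart from the entries $c_{ss'}$ indexed by $\mathcal P$, the circuit now depends on $\mathbf x_s$ only through its *digest* $(\mathbf u^\top\mathbf x_s,\mathbf v^\top\mathbf x_s)$.

**Lemma 4.1** (Switching modes). *Under Assumption 3.1, the outputs of Lock in the original and lossy modes are indistinguishable. Hence any efficiently computable, polynomially bounded statistic of an efficient protocol has the same expectation in both modes, up to a negligible error. The error is uniform over $\mathbf K$, $\mathcal P$ and the rewards.*

In the lossy mode, we can argue without any limit on computation. Condition on $\mathbf u,\mathbf v$, all matrices and all digests. The contexts remain independent, and each is uniform on a coset of $V=\{\mathbf u,\mathbf v\}^\perp$.

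Take disjoint index sets $\mathcal I,\mathcal J$ such that all $h=|\mathcal I||\mathcal J|$ pairs between them lie in $\mathcal P$. Put
$$\alpha=(\mathbf x_s)_{s\in\mathcal I},\qquad\beta=(\mathbf x_{s'})_{s'\in\mathcal J},\qquad Q(\alpha,\beta)=(\mathbf x_s^\top\mathbf A_{ss'}\mathbf x_{s'})_{s\in\mathcal I,\,s'\in\mathcal J}.$$

Suppose that each $c\in\mathbb Z_p^h$ specifies a private-coin protocol between Alice, who holds $\alpha$, and Bob, who holds $\beta$. Its transcript is $\Pi$, and Bob outputs $W\in[0,1]$. Let $\mathbb P_\chi$ denote the experiment that runs the protocol specified by $c=Q(\alpha,\beta)+\chi$. Here $\chi$ represents the kernel entries between the two sides.

**Lemma 4.2** (Hidden kernel entries). *Let $\eta=p^{h+2-d/2}$ and $D=|\mathbb E_\chi W-\mathbb E_{\chi'}W|$, for any $\chi,\chi'\in\mathbb Z_p^h$.*

*(a) If each protocol is deterministic and $W$ vanishes outside a set of $M$ transcripts, then $D\le2\eta\sqrt M$.*

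*(b) For every integer $\ell\ge0$, with mutual information computed under $\mathbb P_\chi$,*
$$D\le\frac{I(\alpha,\beta;\Pi\mid c)+3h\log p+6}{\ell+1}+4\eta(\ell+1)2^{\ell/2}.$$

*(c) If $|\mathcal I|=|\mathcal J|=q$ and each protocol's transcript is $(\epsilon,\delta)$-private with respect to changing one context, then $D\le4q\delta+3\eta(2e^\epsilon)^q$.*

The proofs of both lemmas are in Appendix B.

### 4.3 ANALYSIS OF REGRET AND COMMUNICATION COST

Consider a round $t$ of cell $(i,b)$, and let $W_t$ indicate that the nonzero arm is pulled. Let $\omega$ consist of all the rewards $y_1,\dots,y_T$, observed or not, and all signs except $\sigma_{i,b}$. Define
$$\tau_t=\big|\mathbb E[W_t\mid\omega,\sigma_{i,b}=1]-\mathbb E[W_t\mid\omega,\sigma_{i,b}=-1]\big|,\qquad\bar\tau=\frac1T\sum_{t=1}^T\mathbb E\tau_t .$$
The two conditional experiments differ only in the kernel entries between this cell and the other cells of its block. So $\tau_t$ measures how much the action depends on these entries.

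**Lemma 4.3** (Regret lower bound). *On either hard instance, in any order, every protocol satisfies*
$$\mathbb ER_T\ge\tfrac1{16}(1-\bar\tau)^2\sqrt{NrT}.$$

Combining the three lemmas gives our main result (proofs are in Appendix C).

**Theorem 4.4.** *Suppose Assumption 3.1 holds. Let $d\ge8$, and let $\rho\in[0,1)$ be a constant. On the repeated instance in the phased order, every efficient protocol with*
$$\mathbb EC_T\le\rho\,Nr(d-7)$$
*has regret*
$$\mathbb ER_T\ge\frac{(1-\rho)^2-o(1)}{16}\sqrt{NrT}.$$
*If $N=o(d)$, the same holds for every order of the rounds, even when each client receives all its contexts at the start.*

The last statement rules out savings from compressing the $r$ dictionary elements jointly. In terms of information gain, the communication bound is $\Omega(Nd\gamma_T/\log T)$.

The next result shows that the threshold is sharp when $d/\log T\to\infty$, and that it disappears with unlimited computation.

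**Proposition 4.5** (Matching protocols). *On both hard instances in the phased order, with any gap $\Delta\in[0,1]$, expected regret $O\big((\sqrt{rT}+Nr)\sqrt{\log T}\big)$ is attained by*

*(i) an efficient protocol with $C_T\le Nr(d+O(\log T))$;*

*(ii) an inefficient $(\ln3,0)$-private protocol with $C_T=O(Nr\log T)$.*

*In addition, (iii) an efficient $(\ln 3,\delta)$-private protocol attains the same bound plus $O\big(r\sqrt{(N/\delta)\log T}\big)$.*

When $m\ge N$, the regret in (i) and (ii) is $\tilde O(\sqrt{rT})$. Moreover, no other kernel of rank $r$ needs a larger dictionary.

**Proposition 4.6** (Reduction to linear bandits). *For any kernel of rank $r$ and any arm sets, the clients can compute common features in $\mathbb R^r$ for all offered arms, in polynomial time and with at most $Nrd$ scalars. With unlimited computation, no communication is needed. If $\mathrm P=\mathrm{NP}$, polynomial time suffices without communication.*

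Both propositions are proved in Appendix E. After this reduction, a distributed linear bandit algorithm such as that of Fan et al. (2023) runs at a cost independent of $d$. So for long contexts, $Nrd$ is the exact leading term of the worst-case cost over kernels of rank $r$. Proposition 4.6 also shows that Theorem 4.4 cannot be made unconditional without proving $\mathrm P\ne\mathrm{NP}$.

### 4.4 ANALYSIS OF PRIVACY

**Theorem 4.7.** *Suppose Assumption 3.1 holds. Let $q$ divide $m$, and let*
$$d\ge10q^2,\qquad\epsilon\le\kappa/2,\qquad\delta\le\frac{q}{10Nm^2}.$$
*On the fresh instance, in any order, every efficient $(\epsilon,\delta)$-private protocol has $\mathbb ER_T\ge\sqrt{NrT}/50$ for large $\kappa$, however much it communicates.*

The proof is in Appendix D. Taking $q=1$ covers contexts of ten scalars and every $\delta\le1/(10T^2)$. Taking $q=m$ covers every $\delta\le r/(10T)$.

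For long contexts, the dependence on $\delta$ is tight as well. Suppose $d\ge10m^2$ and $r/(10T)\le\delta\le1/(10Nr)$. Use $m'=\lfloor1/(10N\delta)\rfloor$ rounds per cell, take $q=m'$, and offer only the arm $\mathbf 0$ in the remaining rounds. The theorem gives regret $\Omega(r\sqrt{N/\delta})$, which matches the additional term in Proposition 4.5(iii) up to $\sqrt{\log T}$.

## CONCLUSIONS

We showed that polynomial-time collaboration with a general kernel requires paying for a dictionary, both in communication and in privacy. This gives a sharp answer to the communication question of Li et al. (2023) for efficient protocols with long contexts. It also answers their privacy question negatively for efficient methods that handle all kernels with an untrusted server.

These are worst-case results. The kernels are designed to be hard, and their circuits grow polynomially with the number of distinct contexts, so nothing follows for a particular kernel such as the Gaussian. Theorem 4.7 concerns statistical privacy on all input circuits. It does not exclude a trusted server, or the computational privacy offered by secure multiparty computation. Finding a kernel in practical use that has the same threshold remains open.

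## A TECHNICAL LEMMAS

The following three facts are standard. We write $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z/p)$ and $\|\varphi\|^2=\mathbb E|\varphi|^2$.

**Lemma A.1.** *Let $\mathbf a,\mathbf b$ be independent uniform vectors of polynomial length. Under Assumption 3.1, $[\mathbf a\mathbf b^\top]$ is indistinguishable from $[\mathbf U]$, where $\mathbf U$ is a uniform matrix.*

*Proof.* Replace the entries by uniform values one at a time. For entry $(i,j)$, use the Diffie–Hellman challenge as $[a_i]$, $[b_j]$ and that entry. Sample the other coordinates directly, which allows all other entries to be computed. ∎

**Lemma A.2** (Lindsey's lemma). *Let $\alpha,\beta$ be independent and uniform on cosets of subspaces $U,U'$ over $\mathbb Z_p$. If a bilinear form $B$ has rank $\varrho$ on $U\times U'$, then*
$$\big|\mathbb E\,\varphi(\alpha)\psi(\beta)\,\mathrm e(B(\alpha,\beta))\big|\le p^{-\varrho/2}\|\varphi\|\|\psi\|.$$

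*Proof.* Translate the cosets to the origin, absorbing the resulting phases into $\varphi$ and $\psi$. For fixed $\beta$, the average over $\alpha$ is a Fourier coefficient of $\varphi$. As $\beta$ varies, its frequency is uniform on a set of size $p^\varrho$. By Parseval's identity, its mean square is at most $p^{-\varrho}\|\varphi\|^2$. Cauchy–Schwarz finishes the proof. ∎

**Lemma A.3** (Rectangle property). *In a private-coin protocol, there are nonnegative functions $a_\pi,b_\pi$ and $w_\pi\le1$ such that*
$$\mathbb P(\Pi=\pi\mid\alpha,\beta)=a_\pi(\alpha)b_\pi(\beta),\qquad\mathbb E[W\mid\alpha,\beta,\Pi=\pi]=w_\pi(\beta).$$
*For deterministic protocols, $a_\pi$ and $b_\pi$ are indicators.*

*Proof.* The event $\Pi=\pi$ is the intersection of a condition on Alice's input and coins with a condition on Bob's input and coins. The two sets of coins are independent. ∎

## B PROOF OF LEMMAS IN SECTION 4.2

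*Proof of Lemma 4.1.* A uniform invertible matrix is within statistical distance $d/p$ of a uniform matrix. Stack $\mathbf F$ and the matrices $\mathbf A_{ss'}$ with $s<s'$ and $\{s,s'\}\notin\mathcal P$. By Lemma A.1, we may replace them in the exponent by $\mathbf w\mathbf u^\top$ and $\mathbf w_{ss'}\mathbf u^\top$, with independent uniform vectors.

Apply Lemma A.1 again, to the matrix with rows $\mathbf w_{ss'}^\top$. This replaces $\mathbf w_{ss'}$ by $\lambda_{ss'}\mathbf v$. In this second step, the reduction chooses $\mathbf u$ and $\mathbf w$ itself.

In both steps, the reduction samples the contexts and the remaining matrices, and computes the circuit's constants in the exponent. The error is uniform because the worst choice of $\mathbf K$, $\mathcal P$ and rewards can be hard-wired into the distinguisher. ∎

*Proof of Lemma 4.2.* Let $\mathbb P_*$ be the experiment in which $c$ is uniform and independent of $(\alpha,\beta)$. Then
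$$\frac{d\mathbb P_\chi}{d\mathbb P_*}=p^h\,\mathbf 1\{c=Q+\chi\}=\sum_{\Gamma\in\mathbb Z_p^h}\mathrm e\big(\langle\Gamma,Q+\chi-c\rangle\big).\tag{1}$$

Call a random variable $Z$ *$\Lambda$-simple* if, for each $c$, its expectation under the protocol specified by $c$ has the form
$$\mathbb E_*[Z\mid c,\alpha,\beta]=\sum_j\varphi_j(\alpha)\psi_j(\beta),\qquad\sum_j\|\varphi_j\|\|\psi_j\|\le\Lambda .$$

For $\Gamma\ne0$, the bilinear form $\langle\Gamma,Q\rangle$ contains a block $\Gamma_{ss'}\mathbf A_{ss'}$ that is invertible. Since $V$ has codimension at most two, the form has rank at least $d-4$ on $V^{\mathcal I}\times V^{\mathcal J}$. Applying Lemma A.2 to each term of (1) with $\Gamma\ne0$ gives
$$|\mathbb E_\chi Z-\mathbb E_*Z|\le p^h\,p^{-(d-4)/2}\Lambda=\eta\Lambda\tag{2}$$
for every $\Lambda$-simple $Z$.

Now let $G$ be an event such that $\mathbf 1_G$ and $W\mathbf 1_G$ are both $\Lambda$-simple. The expectations of $W\mathbf 1_G$ under $\chi$ and $\chi'$ differ by at most $2\eta\Lambda$. Those of $W\mathbf 1_{G^c}$ both lie between $0$ and $\mathbb P_*(G^c)+\eta\Lambda$. Therefore
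$$D\le\mathbb P_*(G^c)+3\eta\Lambda\le\mathbb P_\chi(G^c)+4\eta\Lambda.\tag{3}$$

*Part (a):* By Lemma A.3, $W$ is a sum of at most $M$ products $a_\pi\cdot b_\pi w_\pi$, supported on disjoint rectangles. If these rectangles have measures $\mu_\pi$, we may take $\Lambda=\sum_\pi\sqrt{\mu_\pi}\le\sqrt M$. Now apply (2) to $\chi$ and $\chi'$.

For the other two parts, fix $c$ and let $\bar a_\pi,\bar b_\pi$ be the averages of $a_\pi,b_\pi$ over uniform inputs. Then $\mathbb P_*(\pi\mid c)=\bar a_\pi\bar b_\pi$, so $\sum_\pi\bar a_\pi\bar b_\pi=1$. Put
$$X=\log\frac{a_\Pi(\alpha)}{\bar a_\Pi},\qquad Y=\log\frac{b_\Pi(\beta)}{\bar b_\Pi}.$$
For every $j$, we have
$$\big\|a_\pi\mathbf 1\{a_\pi\le2^j\bar a_\pi\}\big\|\le2^{j/2}\bar a_\pi,\tag{4}$$
and likewise for $b_\pi$.

*Part (b):* Write $X^+$ and $X^-$ for the positive and negative parts, and let $G=\{\lceil X^+\rceil+\lceil Y^+\rceil\le\ell\}$. This is the disjoint union, over $j=0,\dots,\ell$, of the events
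$$\{\lceil X^+\rceil=j\}\cap\{\lceil Y^+\rceil\le\ell-j\}.$$
By (4), inequality (3) applies with $\Lambda=(\ell+1)2^{\ell/2}$. It remains to bound $\mathbb P_\chi(G^c)$.

First,
$$\mathbb E_\chi[X+Y]=I(\alpha,\beta;\Pi\mid c)+\mathbb E_\chi\log\frac{\mathbb P_\chi(\Pi\mid c)}{\mathbb P_*(\Pi\mid c)} .$$
The last term is at most $\mathrm{KL}(\mathbb P_\chi\|\mathbb P_*)=h\log p$, by the chain rule and (1).

Next, $\mathbb P_*(X<-z)\le2^{-z}$ by the definition of $X$. Hence $\mathbb P_\chi(X<-z)\le p^h2^{-z}$ by (1). Integrating gives $\mathbb E_\chi X^-\le h\log p+2$, and the same holds for $Y$. Thus
$$\mathbb E_\chi\big[\lceil X^+\rceil+\lceil Y^+\rceil\big]\le I(\alpha,\beta;\Pi\mid c)+3h\log p+6 .$$
Markov's inequality and (3) prove (b).

*Part (c):* Let $\Lambda=(2e^\epsilon)^q$ and $G=\{X\le\log\Lambda,\ Y\le\log\Lambda\}$. By (4), inequality (3) applies with this $\Lambda$.

Work under $\mathbb P_*$ with $c$ fixed. Let $P_j$ be the law of $\Pi$ given the first $j$ contexts of $\alpha$. The contexts are independent, so averaging the privacy inequality gives
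$$P_j(E)\le e^\epsilon P_{j-1}(E)+\delta\quad\text{for every }E.$$
For $E=\{\pi:P_j(\pi)>2e^\epsilon P_{j-1}(\pi)\}$, this implies $P_j(E)\le P_j(E)/2+\delta$, so $P_j(E)\le2\delta$.

Since $2^X=\prod_{j=1}^qP_j(\Pi)/P_{j-1}(\Pi)$, a union bound gives $\mathbb P_*(X>\log\Lambda)\le2q\delta$. The same holds for $Y$. Hence $\mathbb P_*(G^c)\le4q\delta$, and (3) proves (c). ∎

## C PROOF OF LEMMA 4.3 AND THEOREM 4.4 IN SECTION 4.3

### C.1 CUMULATIVE REGRET

*Proof of Lemma 4.3.* Fix a round $t$ of cell $(i,b)$. Let $\xi$ be the smaller of the two posterior probabilities of $\sigma_{i,b}$ given $\omega$. Let $Z$ be the likelihood ratio of the cell's $m$ rewards, for sign $+1$ against sign $-1$. Then $1/\xi\le1+Z+1/Z$.

By symmetry, we may compute the expectation under sign $+1$. This gives
$$\mathbb E[1/\xi]\le2+\Big(1+\frac{4\Delta^2}{1-\Delta^2}\Big)^m\le2+e^{4/15}\le4 .$$

Write $w_\pm=\mathbb E[W_t\mid\omega,\sigma_{i,b}=\pm1]$. Given $\omega$, the wrong arm is pulled with probability at least
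$$\xi(1-w_++w_-)\ge\xi(1-\tau_t).$$
By Cauchy–Schwarz,
$$(1-\mathbb E\tau_t)^2\le\mathbb E[\xi(1-\tau_t)^2]\,\mathbb E[1/\xi]\le4\,\mathbb E[\xi(1-\tau_t)].$$
Each wrong pull costs $\Delta$. Summing over $t$ and using convexity gives $\mathbb ER_T\ge T\Delta(1-\bar\tau)^2/4$. Finally, $T\Delta=\sqrt{NrT}/4$. ∎

To prove Theorem 4.4, it now suffices to show $\bar\tau\le\rho+o(1)$. In every use of Lemma 4.2, Bob is client $i$, Alice simulates the server and all other clients, and $\Pi=\Pi_i$. Note that $\log(pL+1)=(1+o(1))\log p$.

### C.2 COMMUNICATION COST IN THE PHASED ORDER

Fix a round $t$ of cell $(i,b)$, and fix $\omega$. Stop the protocol at the end of block $b$. Let $C_{i,b}$ count the scalars on link $i$ during this block, and set
$$\ell=\Big\lfloor\frac{(d-7)\log p}{\log(pL+1)}\Big\rfloor,\qquad G=\{C_{i,b}\le\ell\}.$$

The two values of $\sigma_{i,b}$ give kernel matrices that differ in $N-1$ pairs. Change these pairs one at a time. The intermediate matrices need not be positive semidefinite, but Lock and the protocol can still be run on them.

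We claim that each step changes the expectations of $W_t\mathbf 1_G$ and $\mathbf 1_G$ negligibly. Both statistics are efficiently computable. By Lemma 4.1, we may therefore pass to the lossy mode in which $\mathcal P$ is the single pair being changed.

Condition as in Section 4.2, and also fix all coins and all contexts outside this pair. The circuit is now a function of the single value $c$, and the protocol is deterministic.

For fixed $c$, the transcript before block $b$ does not depend on $(\alpha,\beta)$, because neither context has been offered yet. On $G$, the rest of the transcript is a list of at most $\ell$ pairs of a slot and a scalar. So there are at most $M=(pL+1)^\ell\le p^{d-7}$ such transcripts. Lemma 4.2(a) with $h=1$ bounds the change by
$$2p^{3-d/2}\sqrt M\le2p^{-1/2},$$
which proves the claim.

Summing over the steps, both statistics have the same expectation under the two signs, up to a negligible error. Since $0\le W_t\mathbf 1_{G^c}\le\mathbf 1_{G^c}$, either value of the sign satisfies
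$$\tau_t\le\mathbb P(G^c\mid\omega,\sigma_{i,b})+\mathrm{negl}.$$
Take expectations, apply Markov's inequality, and average over rounds:
$$\bar\tau\le\frac{\mathbb EC_T}{Nr(\ell+1)}+\mathrm{negl}\le\rho+o(1).$$

### C.3 COMMUNICATION COST IN AN ARBITRARY ORDER

Fix a client $i$, all signs and all rewards. Let $C_i$ count the scalars on link $i$. Let $\beta_b$ be this client's context in block $b$, and let $\alpha_b$ list the other $h=N-1$ contexts of that block.

Pass to the lossy mode in which $\mathcal P$ contains the pairs between $\alpha_b$ and $\beta_b$ for every $b$. By Lemma 4.1, this has a negligible effect on $\mathbb EC_i$ and on each $\tau_t$.

Condition as in Section 4.2 and fix all coins. Let $c_b\in\mathbb Z_p^h$ list the entries indexed by $\mathcal P$ in block $b$. The triples $(\alpha_b,\beta_b,c_b)$ are independent across blocks. In this subsection, $\alpha,\beta,c$ denote the full lists.

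*Isolating one block:* Condition further on $\alpha_{<b}$, $\beta_{>b}$ and all $c_{b'}$ with $b'\ne b$. The remaining inputs $\alpha_{>b}$ and $\beta_{<b}$ are independent of each other and of $(\alpha_b,\beta_b)$. They therefore act as private coins of Alice and Bob.

Apply Lemma 4.2(b) to $(\alpha_b,\beta_b)$, with $\chi$ the true kernel entries, $\chi'=-\chi$, and $\ell=\lfloor(d-2N-3)\log p\rfloor$. Then $\eta2^{\ell/2}\le p^{-1/2}$. After averaging over the further conditioning, flipping $\sigma_{i,b}$ in the kernel changes $\mathbb EW_t$, for a round $t$ of cell $(i,b)$, by at most
$$\frac{I_b+3h\log p+6}{(d-2N-3)\log p}+\mathrm{negl},\qquad I_b=I(\alpha_b,\beta_b;\Pi\mid c,\alpha_{<b},\beta_{>b}).\tag{5}$$

*Summing over blocks:* The chain rule and independence across blocks give
$$\begin{aligned}
I_b&=I(\alpha_b;\Pi\mid c,\alpha_{<b},\beta_{>b})+I(\beta_b;\Pi\mid c,\alpha_{\le b},\beta_{>b})\\
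&\le I(\alpha_b;\Pi,\beta_{\le b}\mid c,\alpha_{<b},\beta_{>b})+I(\beta_b;\Pi,\alpha_{>b}\mid c,\alpha_{\le b},\beta_{>b})\\
&=I(\alpha_b;\beta_b\mid c_b)+I(\alpha_b;\Pi\mid c,\alpha_{<b},\beta)+I(\beta_b;\Pi\mid c,\alpha,\beta_{>b}).
\end{aligned}$$
Since $\alpha_b$ and $\beta_b$ are independent, the first term is at most $H(c_b)\le h\log p$. Hence
$$\sum_bI_b\le rh\log p+H(\Pi\mid c,\beta)+H(\Pi\mid c,\alpha).$$

The message in each slot is determined by $c$, the sender's input and the earlier messages. It therefore contributes to only one of the last two entropies, and their sum is at most $H(\Pi)$. Encoding $\Pi$ as a list of slot–scalar pairs followed by an end symbol gives
$$H(\Pi)\le(\mathbb EC_i+1)\log(pL+1).$$

Substitute these bounds into (5), and average over blocks, clients and everything that was fixed. When $N=o(d)$, we obtain
$$\bar\tau\le\frac{(1+o(1))\big(\mathbb EC_T/(Nr)+1\big)+4N}{d-2N-3}+\mathrm{negl}\le\rho+o(1).$$
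This completes the proof of Theorem 4.4. ∎

## D PROOF OF THEOREM 4.7 IN SECTION 4.4

Fix a round $t$ of cell $(i,b)$, and fix $\omega$. The two values of $\sigma_{i,b}$ give kernel matrices that differ in an $(N-1)m\times m$ submatrix and its transpose. Cut this submatrix into $(N-1)m^2/q^2$ tiles of size $q\times q$, and change one tile at a time.

For each step, use Lemma 4.1 to pass to the lossy mode in which $\mathcal P$ is that tile. Condition as in Section 4.2, and fix the contexts that do not index a row or column of the tile. Do not fix the coins, and treat public coins as Alice's first message.

For each $c$, the circuit is now fixed, and each context of $\alpha$ or $\beta$ occurs in exactly one record. So the privacy hypothesis of Lemma 4.2(c) holds.

For large $\kappa$ we have $2e^\epsilon\le p$. Since $d\ge10q^2$, the step changes $\mathbb EW_t$ by at most
$$4q\delta+3p^{q^2+q+2-d/2}+\mathrm{negl}=4q\delta+\mathrm{negl}.$$
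Summing over the tiles gives
$$\tau_t\le\frac{4Nm^2\delta}{q}+\mathrm{negl}\le0.4+\mathrm{negl}.$$
Lemma 4.3 finishes the proof, since $0.6^2/16>1/50$. ∎

## E PROOF OF PROPOSITIONS IN SECTION 4.3

*Proof of Proposition 4.5.* Consider one block, and suppose the clients share an *anchor* $\mathbf x^\star$, which is any context of the block. If $\mathbf x$ is offered in round $t$, set $z_t=k(\mathbf x^\star,\mathbf x)\in\{\pm1\}$. Then $f(\mathbf x)=z_tf(\mathbf x^\star)$.

Epoch $j=0,1,\dots$ lasts $2^j$ sweeps, that is, $n_j=N2^j$ rounds. In each round, the active client pulls the nonzero arm and draws a sign $\zeta_t$ with mean $z_ty_t/2$. At the end of the epoch, each client sends the sum of its signs.

If the average sign exceeds $\sqrt{4\ln(2T)/n_j}$ in absolute value, the server announces its sign as the sign of $f(\mathbf x^\star)$. The clients then play greedily for the rest of the block.

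By Hoeffding's inequality, with probability at least $1-1/T$ every average is within its threshold of $f(\mathbf x^\star)/2$. On this event, all announcements are correct. If epoch $j$ ends without one, then $\Delta=O(\sqrt{\log T/n_j})$, so epoch $j+1$ has regret $O(\sqrt{n_j\log T})$.

Each block therefore has regret $O(N+\sqrt{Nm\log T})$ and uses $O(N\log T)$ scalars. Since $r\sqrt{Nm}=\sqrt{rT}$, it remains to supply the anchor.

*Part (i):* The first client uploads its first context of the block, and the server forwards it to the others. This costs $Nd$ scalars per block.

*Part (ii):* A client offered $\mathbf x$ searches for the lexicographically first $\mathbf x^\star$ with $k(\mathbf x^\star,\mathbf x)\ne0$. The result is the same throughout the block.

On arbitrary inputs, set $z_t=0$ if it is undefined and clip $z_ty_t$ to $[-1,1]$. A record affects the transcript only through $\zeta_t$, and both values of $\zeta_t$ have probability in $[1/4,3/4]$. The protocol is therefore $(\ln3,0)$-private.

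*Part (iii):* Until an anchor is available, each offered context is uploaded independently with probability $\delta$. The server broadcasts an anchor after the first sweep that contains an upload, and the procedure above then starts. Until that time, each client silently runs the same test on its own data.

The expected number of waiting sweeps is at most $1+1/(N\delta)$. By Jensen's inequality, their regret is $O\big((N+\sqrt{N/\delta})\sqrt{\log T}\big)$ per block.

For privacy, condition on the upload coins, which are independent of the data. A given record is uploaded with probability at most $\delta$. Otherwise, it affects the transcript only through its sign $\zeta_t$. This gives $(\ln3,\delta)$-privacy. ∎

*Proof of Proposition 4.6.* The clients maintain a common dictionary, initially empty. Before pulling, the active client examines each offered arm. If the Gram determinant of the dictionary together with this arm is positive, the arm is appended and broadcast. This happens at most $r$ times and costs $Nd$ scalars each time.

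The feature vector of an arm consists of its coordinates in the Gram–Schmidt basis of the dictionary, padded with zeros. These coordinates can be computed from kernel values to polynomially many bits. They are unchanged by later insertions, and $f$ is linear in them with a parameter of norm at most 1.

Without communication, every client instead repeatedly appends the lexicographically first vector of $\mathbb Z_p^d$ that passes the determinant test. All clients obtain the same basis of the RKHS. The test runs in polynomial time, so the search also does if $\mathrm P=\mathrm{NP}$. ∎
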